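# Beyond the Diameter Bound: Optimal Guarantees for Multiclass Learning under Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiclass learning from arbitrarily correlated weak supervision sources, $m_L$ labeled examples, and $m$ unlabeled examples. Mazzetto et al. (2021) bound the excess risk in this setting by $BD$ plus a uniform convergence term, where $B$ bounds the loss and $D$ is the diameter of a set of feasible labelings. The term $BD$ need not vanish as the samples grow. We give an algorithm that uses the same data and replaces the factor $B$ by a Rademacher complexity at sample size $Dm_L$. For a class of dimension $d$, the diameter term falls from $D$ to $\min\{D,\sqrt{Dd/m_L}\}$. This holds up to constants when the constraint intervals are any constant factor wider than the Hoeffding width, and up to a logarithmic factor at that width. We prove a lower bound of the same order for every feasible set. For the zero-one loss and a fixed number of classes, we determine the minimax excess risk of every hypothesis class up to constants.

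## 1. Introduction

Accurate classifiers usually need many labeled examples, and these are often the most expensive part of a learning system. *Weak supervision* lowers this cost by drawing on cheap and unreliable signals, such as hand-written rules and models trained for other tasks. The errors of these sources can depend on one another in ways that are hard to model.

*Adversarial* methods avoid modeling this dependence. They estimate statistics of the sources from a small labeled sample, and they train against the worst labeling of an unlabeled sample that agrees with those statistics. For multiclass tasks with a general loss and hypothesis class, Mazzetto et al. (2021) prove that the resulting classifier has excess risk at most $BD$, plus terms that decay with the unlabeled sample size.

This guarantee has a floor. More labeled data make the statistics more precise, but even exact statistics can leave many labelings feasible. Supervised learning on the labeled sample has no floor, but it gains nothing from the sources. This leaves open what sources of diameter $D$ are worth to a learner that holds $m_L$ labels.

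In this paper, we show that the two benefits multiply. A small diameter implies that some weighted vote of the sources is wrong on an $O(D)$ fraction of the domain, and that such a vote can be learned from half of the labels. The other half contains $O(Dm_L)$ mistakes of the vote, which we use to estimate the effect of all its mistakes.

**Contributions.** Let $\rho(t)\le B$ denote the worst-case Rademacher complexity of loss differences at sample size $t$, defined in §4.

1. We give an algorithm whose guarantee keeps the bound $BD$ and adds a second bound of order $D\rho(Dm_L)$, plus a confidence term. The second bound vanishes as $m_L$ grows whenever $\rho$ does (§4.2).
2. We obtain this from a bound in terms of a parameter $\varepsilon$ that measures the best weighted vote. The diameter controls $\varepsilon$, and $\varepsilon$ can be quadratically smaller (§4).
3. For convex combinations of sources and for multinomial logistic regression, the second bound requires one pass of a perceptron and one convex minimization (§4.1).
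4. For every feasible set, we prove a lower bound of order $\min\{D,\sqrt{Dd/m_L}\}$. Methods that use the labels only to calibrate the sources incur $D/4$ at all sample sizes, so a new algorithm is necessary (§5).
5. For every hypothesis class, every symmetric loss, and a fixed number of classes, we show that our bound in expectation is minimax optimal up to constants (§5).

## 2. Related Work

Balsubramani & Freund (2015) introduced the minimax aggregation of classifiers and showed by duality that its solution is a weighted vote. Arachie & Huang (2019) trained parametric models against adversarial labelings, and Mazzetto et al. (2021) proved the multiclass guarantee that we improve. An & Dasgupta (2024) identified the dual problem for the log loss with $\ell_1$-regularized logistic regression. They proved convergence to the best member of an exponential family determined by the sources, whereas our hypothesis class is arbitrary. Our Lemma 1 is a duality argument of the same kind as theirs.

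Other work quantifies what such information leaves undetermined, through lower bounds for attribute-based learning (Mazzetto et al., 2022), bounds on performance metrics (Maia Polo et al., 2024), and intervals for label probabilities (Álvarez et al., 2025). Theorem 8 shows that a floor persists for every learner that sees labeled examples only through their source outputs and labels.

Correcting imputed labels by their observed residuals is a classical idea (Robins et al., 1994). The corrected risk that we minimize is that of prediction-powered inference (Angelopoulos et al., 2023) and doubly robust self-training (Zhu et al., 2023), and we claim no novelty for it or for sample splitting. Zhu et al. bound its gradient at the optimum. Shoham et al. (2025) and Ao et al. (2026) analyze gradient methods for smooth losses with a given teacher, and Foster & Syrgkanis (2023) give general excess risk bounds for debiased losses. Related rates are known for training on imputed responses (Xia & Wainwright, 2024) and for regression assisted by a black box (Zhou, 2026; Su et al., 2026). What we add is the connection with the feasible set, the optimal cost of learning the teacher from many sources, and matching lower bounds for each class.

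If the learner could output a vote of the sources, small-loss bounds (see Srebro et al., 2010) would already give rates similar to ours. Here, as in Mazzetto et al. (2021), the output must belong to the hypothesis class, whose best risk may be large.

We learn the vote with the $p$-norm perceptron (Grove et al., 2001; Gentile, 2003) and an online-to-batch conversion (Cesa-Bianchi et al., 2004). Our lower bounds use Assouad's method, a duplication argument for Rademacher averages (see Srebro et al., 2010), and random voters in the spirit of Grønlund et al. (2019).

## 3. Preliminaries

The letters $C$ and $c_0$ denote positive universal constants, which may change between occurrences. We assume that minima over the hypothesis class are attained and that suprema are measurable. All proofs are in the appendix.

Let $P$ be a distribution on $\mathcal X\times[k]$, with $k\ge2$, and let $\mathcal H$ be a hypothesis class. We write $\ell_h(x,c)\in[0,B]$ for the loss of $h$ on an item $x$ with label $c$. We write $Pf$ for the expectation of $f$ and $P_Vf$ for its average over a sample $V$. The risk is $R(h)=P\ell_h$, and $h^*$ minimizes it over $\mathcal H$.

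The learner receives an i.i.d. labeled sample $S$ of size $m_L$ and an independent i.i.d. unlabeled sample $X=(x_1,\dots,x_m)$, where $2\le m_L\le m$. Let $U=((x_j,y_j))_{j\le m}$ be $X$ with its hidden labels. A *labeling* $Y$ assigns a probability vector $Y_j$ over $[k]$ to each $x_j$, and $Y^*$ is the true, one-hot labeling. Set

$$\hat R(h;Y)=\frac1m\sum_{j,c}Y_{j,c}\,\ell_h(x_j,c).$$

The sources enter through $n$ statistics $\phi:\mathcal X\times[k]\to[0,1]^n$. For sources $\lambda_1,\dots,\lambda_n$, the *risk statistics* $\phi_i(x,c)$ are their losses, scaled to $[0,1]$. The class-by-output statistics that Mazzetto et al. (2021) use for sources with other label spaces also have this form. Fix $\delta\in(0,1/2]$ and $\omega\ge0$, and let

$$\Lambda=\ln\frac{2n}{\delta},\qquad \gamma_0=\sqrt{\frac{(m+m_L)\Lambda}{2mm_L}},\qquad \gamma=(1+\omega)\gamma_0 .$$

With $\Phi(Y)=\frac1m\sum_{j,c}Y_{j,c}\,\phi(x_j,c)$, the *feasible set* and its *diameter* are

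$$\mathbb Y=\{Y:\|\Phi(Y)-P_S\phi\|_\infty\le\gamma\},\qquad D=\max_{Y,Y'\in\mathbb Y}\frac1m\sum_j\|Y_j-Y'_j\|_1 .$$

We take $D=0$ if $\mathbb Y$ is empty. The choice $\omega=0$ gives the Hoeffding intervals of Mazzetto et al. (2021).

Let $\hat{\mathfrak R}_m(Y)=\mathbb E_\sigma\sup_h\frac1m\sum_j\sigma_j\sum_cY_{j,c}\,\ell_h(x_j,c)$, where the $\sigma_j$ are independent uniform signs. The main theorem of Mazzetto et al. (2021, Theorem 8) concerns the minimizer $h_{\rm adv}$ of $\max_{Y\in\mathbb Y}\hat R(h;Y)$. Provided that $Y^*\in\mathbb Y$, it gives, with probability $1-\delta$,

$$R(h_{\rm adv})\le R(h^*)+BD+4\sup_{Y\in\mathbb Y}\hat{\mathfrak R}_m(Y)+O\Big(B\sqrt{\tfrac{\ln(1/\delta)}m}\Big).\tag{1}$$

## 4. Learning Algorithm

A vector $w\in\mathbb R^n$ defines the vote $x\mapsto\arg\max_c w\cdot\phi(x,c)$. Its hinge loss is

$$\psi_w(x,y)=\max_c\big\{\mathbf 1[c\ne y]-w\cdot(\phi(x,y)-\phi(x,c))\big\}.\tag{2}$$

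This loss is nonnegative and convex in $w$. It is at least $1$ when the vote errs, and it satisfies $|\psi_w-1|\le\|w\|_1$. With $\beta=\Lambda/m_L$, define

$$J(w)=P\psi_w+\beta(1+\|w\|_1^2),\qquad \varepsilon=\min\{1,\min_wJ(w)\}.$$

We write $J_V$ for $J$ with $P_V$ in place of $P$. As an example, suppose that $\phi_i(x,c)=\mathbf 1[\lambda_i(x)\ne c]$ and that $\lambda_i$ has error rate $\eta$. Taking $w=-e_i$ gives $P\psi_w=2\eta$, so $\varepsilon\le2\eta+2\beta$.

A small diameter does not require any single source to be accurate, but it does imply a good vote.

**Lemma 1 (Dual Certificate).** If $\|\Phi(Y^*)-P_S\phi\|_\infty\le\gamma-\kappa$ for some $\kappa>0$, then there is a $w$ with $P_U\psi_w+\kappa\|w\|_1\le D/2$.

This vector depends on the hidden labels and on all of $S$. The following procedure serves two purposes. In the analysis, we run it on $U$ to transfer the certificate to the distribution $P$. The learner runs it on half of $S$ to find a comparable vote.

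---
**Algorithm 1** Perceptron Vote

**Input:** labeled examples $z_t=(x_t,y_t)$, for $t=1,\dots,T$

1. Set $p=2\Lambda$, $b=18\beta T$, $F(u)=\frac12\|u\|_p^2$, and $u_1=0$.
2. For $t=1,\dots,T$, set $w_t=\nabla F(u_t)/b$. If $\psi_{w_t}(z_t)=0$, set $u_{t+1}=u_t$. Otherwise, take a maximizer $c$ in (2) and set $u_{t+1}=u_t+\phi(x_t,y_t)-\phi(x_t,c)$.
3. Return $\bar w=\frac1T\sum_tw_t$.

---

**Lemma 2 (Perceptron Guarantees).** Let $\bar w$ be the output of Algorithm 1 on an i.i.d. sample $V$ of size $T\ge m_L/3$. Then $\mathbb E\,P\psi_{\bar w}\le81\min_wJ(w)$. Moreover, for every fixed $r>0$,

$$\Pr\big(\min_wJ_V(w)\le r\ \text{ and }\ J(\bar w)>232r\big)\le\delta .$$

Our learner labels $X$ with the vote and uses the remaining true labels to remove the resulting bias.

---
**Algorithm 2** Corrected Adversarial Learning

**Input:** $S$, $X$, $\phi$, $\mathcal H$, $\delta$, $\omega$

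1. Split $S$ into $S_1$ and $S_2$, of sizes $\lfloor m_L/2\rfloor$ and $\lceil m_L/2\rceil$.
2. Run Algorithm 1 on $S_1$, and let $g$ be the vote defined by its output.
3. Set $\Delta_h(x,y)=\ell_h(x,y)-\ell_h(x,g(x))$ and
$$\tilde R(h)=\frac1m\sum_j\ell_h(x_j,g(x_j))+P_{S_2}\Delta_h .$$
4. Set $\mathcal H_0=\{h:\min_{Y\in\mathbb Y}\hat R(h;Y)\le\min_{h'}\max_{Y\in\mathbb Y}\hat R(h';Y)\}$, or $\mathcal H_0=\mathcal H$ if $\mathbb Y$ is empty.
5. Return a minimizer $\hat h$ of $\tilde R$ over $\mathcal H_0$.

---

Step 4 serves only to preserve the bound $BD$ with its exact constant. The *unrestricted* algorithm takes $\mathcal H_0=\mathcal H$. Neither version needs to know $D$ or $\varepsilon$.

**Lemma 3 (Vote Error and Diameter).** Let $\eta_g=P(g(x)\ne y)$.

1. We have $\mathbb E\,\eta_g\le81\varepsilon$. With probability at least $1-2\delta$, we have $\eta_g\le1624\,\varepsilon$.
2. With probability at least $1-3\delta$, we have $Y^*\in\mathbb Y$ and
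$$\varepsilon\le CD_\omega,\qquad\text{where }D_\omega=D+\Big(\frac{D}{\omega+1/\Lambda}\Big)^2 .$$

The correction involves only differences between the losses of two labels. We measure their complexity by $G(0)=0$ and, for integers $j\ge1$,

$$G(j)=\sup_{(x_i,c_i,c'_i)_{i\le j}}\mathbb E_\sigma\sup_{h\in\mathcal H}\sum_{i=1}^j\sigma_i\big(\ell_h(x_i,c_i)-\ell_h(x_i,c'_i)\big).$$

We extend $G$ to real arguments by linear interpolation and set $\rho(t)=G(t)/t$. At integer sample sizes, $\rho$ is at most twice the worst-case Rademacher average of the loss class.

**Lemma 4 (Complexity Properties).** The function $G$ is nondecreasing, and $\rho$ is nonincreasing with $0\le\rho\le B$. In particular, $G(t')\le(1+t'/t)G(t)$ for all $t>0$ and $t'\ge0$. For positive integers $K$ and $j$, we have $G(Kj)\ge\sqrt{K/3}\,G(j)$.

### 4.1. Applications

We consider hard classifiers and the two prediction models of Mazzetto et al. (2021).

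**Lemma 5 (Complexity of Three Models).**

1. For the zero-one loss, if the loss class has VC dimension $d\ge1$, then $\rho(t)\le C\sqrt{d/t}$.
2. For convex combinations of $n$ sources under the Brier loss, $\rho(t)\le2\sqrt{2\ln(n)/t}$.
3. For multinomial logistic regression with $\|x\|_2\le B_X$ and class weights $\|\theta_c\|_2\le B_W$, $\rho(t)\le B_WB_X\sqrt{2k/t}$.

In the last two cases, $\tilde R$ is convex in the model parameters.

Algorithm 1 takes $O(m_Lkn)$ operations. For the last two models, the unrestricted algorithm then solves one convex problem, with no inner linear program.

### 4.2. Statistical Learning Guarantees

Our bound is expressed through the function

$$\Gamma(t)=t\,\rho(tm_L)+B\sqrt{\frac{t\ln(1/\delta)}{m_L}} .$$

By Lemma 4, $\Gamma$ is nondecreasing and $\Gamma(Kt)\le K\,\Gamma(t)$ for $K\ge1$. The sample size $tm_L$ appears because $\Delta_h$ vanishes, for all $h$ at once, wherever $g$ is correct.

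**Lemma 6 (Uniform Convergence of the Correction).** Fix $g$, and let $V$ be an i.i.d. sample of size $T\ge m_L/3$. Let $Z$ be either $\sup_h(P_V-P)\Delta_h$ or $\sup_h(P-P_V)\Delta_h$. Then
$$\mathbb EZ\le2(3\varepsilon+\eta_g)\rho(\varepsilon m_L).$$
If $\eta_g\le1624\,\varepsilon$, then $Z\le C\,\Gamma(\varepsilon)$ with probability at least $1-\delta$.

**Theorem 7 (Corrected Risk Bounds).** With probability at least $1-11\delta$, the output of Algorithm 2 satisfies

$$R(\hat h)\le R(h^*)+\min\big\{BD,\ C\,\Gamma(D_\omega),\ C\,\Gamma(\varepsilon)\big\}+2\hat{\mathfrak R}_m(Y^*)+4B\sqrt{\frac{\ln(2/\delta)}{2m}} .$$

The unrestricted algorithm satisfies the same bound with $BD$ omitted from the minimum. It also satisfies

$$\mathbb ER(\hat h)\le R(h^*)+C\varepsilon\rho(\varepsilon m_L)+2\,\mathbb E\hat{\mathfrak R}_m(Y^*).\tag{3}$$

Apart from the constant multiplying $\delta$, this bound is never weaker than (1). For any fixed $\omega>0$, we have $\Gamma(D_\omega)=O(\Gamma(D))$. At $\omega=0$, the same holds when $D\le\Lambda^{-2}$. For larger $D$, the loss is at most a factor $O(\Lambda)$, since $\varepsilon\le1$ and $\min\{1,D_0\}\le2\Lambda D$.

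The table compares the orders of the terms due to weak supervision. It takes the zero-one loss with dimension $d$, risk statistics, fixed $\delta$, $\omega=1$, and $\Lambda\le m_L$.

| | Bound (1) | Theorem 7 |
|---|---|---|
| Arbitrary sources | $D$ | $\min\{D,\sqrt{Dd/m_L}\}$ |
| One unknown source is perfect | at least $\sqrt{\Lambda/m_L}$ | $\min\{\Lambda,\sqrt{d\Lambda}\}/m_L$ |

For the lower left entry, note that $Y^*$ has slack $\gamma_0$ with probability $1-\delta$. Moving mass $\gamma_0$ of every label to another class then preserves feasibility, so $D\ge2\gamma_0$.

Thus, given enough unlabeled data, sources of diameter $D$ reduce the number of labels sufficient for excess risk $\xi<D$ from $O(d/\xi^2)$ to $O(Dd/\xi^2)$. Bound (1) gives no guarantee in this range.

## 5. Lower Bounds

We show that Theorem 7 is tight in two senses: first we fix the feasible set, and then we fix the hypothesis class. A learner may be randomized, and it outputs a member of $\mathcal H$. Both constructions attach to each item an extra feature from a finite set, which we call a *tag*.

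**Theorem 8 (Every Feasible Set).** Fix items $x_1,\dots,x_m$, statistics $\phi$, a feasible set $\mathbb Y$ of diameter $D>0$, and integers $d,m_L\ge1$. There are tags, ignored by the sources, and a class of $2^d$ hard classifiers for which the following hold under the zero-one loss.

1. Every learner has expected excess risk at least $\frac1{16}\min\{D,\sqrt{Dd/m_L}\}$ on some distribution.
2. Every learner that sees labeled examples only through their source outputs and labels has expected excess risk at least $D/4$ on some distribution.

All these distributions have the same marginal, which the learner may know. Under each, the index $j$ of the item is uniform, and the conditional label distributions given $j$ form a member of $\mathbb Y$.

Part 2 applies to $h_{\rm adv}$, so no analysis of that algorithm can remove the floor.

We now fix the class. A loss is *symmetric* if $\sum_c\ell_h(x,c)$ does not depend on $h$. Examples are the zero-one loss and its expectation under a soft classifier. In the next theorem the classifiers ignore the tags and the sources may read them, as happens when sources use features that are unavailable at deployment.

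Take $n$ hard sources with $\phi_i(x,c)=\mathbf 1[\lambda_i(x)\ne c]$. Consider the minimax expected excess risk over all $P$ such that $P\psi_w\le\eta$ for some $\|w\|_1\le W$. Let $\mathfrak M$ be the supremum of this quantity over the choice of tags and sources.

**Theorem 9 (Every Hypothesis Class).** Let $\mathcal H$ be any class with a symmetric loss. Let $n\ge2$, $1\le W\le n^{1/4}$, and $\eta\ge0$, and set

$$\bar\varepsilon=\min\Big\{1,\ \eta+\frac{W^2\ln(2n)}{m_L}\Big\}.$$

Then

$$c_0\Big(\min\{\bar\varepsilon,\tfrac1k\}\,\rho(\bar\varepsilon m_L)+\frac{\rho(m)}k\Big)\le\mathfrak M\le C\big(\bar\varepsilon\,\rho(\bar\varepsilon m_L)+\rho(m)\big).$$

Moreover, for problems with a single source and any $\bar D\in[16\gamma,2]$, every learner has expected excess risk at least $c_0\min\{\bar D,1/k\}\,\rho(\bar Dm_L)$ on some problem in which $\Pr(D\le\bar D)\ge1-\delta$.

For fixed $k$, the two sides agree up to constants. For a binary class of VC dimension $1\le d\le m$, we have $G(j)=j$ for $j\le d$. Lemmas 4 and 5 then give

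$$\mathfrak M=\Theta\Big(\min\Big\{\bar\varepsilon,\sqrt{\frac{\bar\varepsilon d}{m_L}}\Big\}+\sqrt{\frac dm}\Big).$$

## 6. Conclusion

The diameter of the feasible set is an error floor for learners that use their labels only to calibrate the sources. Using some of the same labels for correction replaces $BD$ by a term of order $D\rho(Dm_L)$, and this order is optimal. Three questions remain open: whether the logarithmic factor at $\omega=0$ is necessary, what the exact dependence on $k$ is in Theorem 9, and what the class-by-class rate is for losses that are not symmetric.

## A. Deferred proofs

**Proof of Lemma 1.** Let $e(Y)=\frac1m\sum_j(1-Y_{j,y_j})$, which is half the average $\ell_1$ distance from $Y$ to $Y^*$. Every labeling with $\|\Phi(Y)-\Phi(Y^*)\|_\infty\le\kappa$ is feasible, including $Y^*$. Every such labeling therefore has $e(Y)\le D/2$. By linear programming duality, the maximum of $e$ over these labelings equals

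$$\min_w\max_Y\big\{e(Y)+w\cdot(\Phi(Y)-\Phi(Y^*))+\kappa\|w\|_1\big\},$$

where $Y$ now ranges over all labelings. The inner maximum separates over the items and equals $P_U\psi_w+\kappa\|w\|_1$. ∎

**Proof of Lemma 2.** We use two standard facts (see Gentile, 2003). For $p\ge2$ and $1/p+1/q=1$,

$$F(u+v)\le F(u)+\nabla F(u)\cdot v+\tfrac{p-1}2\|v\|_p^2,\qquad\|\nabla F(u)\|_q=\|u\|_p .$$

Our choice of $p$ gives $n^{2/p}\le e$. Hence $(p-1)\|v\|_p^2\le6\Lambda\le b$ for all $v\in[-1,1]^n$.

Let $M$ be the number of rounds with $\psi_{w_t}(z_t)>0$. In such a round the maximizer $c$ differs from $y_t$, so the increment $v_t=u_{t+1}-u_t$ satisfies $w_t\cdot v_t=1-\psi_{w_t}(z_t)$. Therefore

$$F(u_{t+1})\le F(u_t)+b\big(\tfrac32-\psi_{w_t}(z_t)\big).$$

We sum this inequality and use $F\ge0$ and $\|w_t\|_1\le n^{1/p}\|u_t\|_p/b$. For all $t$, this gives

$$\sum_s\psi_{w_s}(z_s)\le\tfrac32M,\qquad\|u_t\|_p^2\le3bM,\qquad\beta\|w_t\|_1^2\le\frac{3e\beta M}b\le\frac M{2T}.\tag{4}$$

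For any $w$, each of the $M$ increments satisfies $w\cdot v_t\ge1-\psi_w(z_t)$. Hence

$$M-T\,P_V\psi_w\le w\cdot u_{T+1}\le\|w\|_1\sqrt{3bM}\le\tfrac12M+\tfrac32b\|w\|_1^2 .$$

It follows that

$$M/T\le54\min_wJ_V(w).\tag{5}$$

Since $w_t$ is independent of $z_t$, convexity, (4), and (5) give $\mathbb EP\psi_{\bar w}\le\frac32\mathbb EM/T\le81\min_wJ(w)$.

For the second claim we may assume $r\ge\beta$, since $J_V\ge\beta$. Let $K=7\sqrt{r/\beta}$ and

$$A_t=\psi_{w_t}(z_t)\,\mathbf 1[1+\|w_t\|_1\le K]\in[0,K].$$

Let $\mu_t$ be the mean of $A_t$ given $z_1,\dots,z_{t-1}$. As $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(\mu_s/2-A_s)/K\big)$ is a supermartingale. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_t\mu_t\le2\sum_tA_t+2K\ln(1/\delta).$$

Suppose that this holds and that $\min_wJ_V(w)\le r$. By (4) and (5), $\beta\|w_t\|_1^2\le27r$ for all $t$. All the indicators thus equal one, and $\mu_t=P\psi_{w_t}$. Since $\ln(1/\delta)/T\le3\beta$,

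$$P\psi_{\bar w}\le3M/T+6K\beta\le162r+42r .$$

Adding $\beta(1+\|\bar w\|_1^2)\le28r$ gives $J(\bar w)\le232r$. ∎

**Proof of Lemma 3.** Let $w^*$ minimize $J$, and let $J^*=J(w^*)$. The bound in expectation follows from Lemma 2 and $\eta_g\le\min\{1,P\psi_{\bar w}\}$.

The values of $\psi_{w^*}$ lie in $[0,1+\|w^*\|_1]$. A Chernoff bound, using $e^x\le1+2x$ on $[0,1]$, shows that with probability at least $1-\delta$,

$$P_{S_1}\psi_{w^*}\le2P\psi_{w^*}+3\beta(1+\|w^*\|_1).$$

In that case $J_{S_1}(w^*)\le7J^*$. Lemma 2 with $r=7J^*$ completes part 1.

For part 2, Hoeffding's inequality and a union bound give

$$\Pr\big(\|\Phi(Y^*)-P_S\phi\|_\infty>t\big)\le2n\exp(-\Lambda t^2/\gamma_0^2).$$

Take $t=\gamma_0\sqrt{1-(\ln2)/\Lambda}\le\gamma_0(1-\frac1{3\Lambda})$. With probability at least $1-2\delta$, the labeling $Y^*$ is feasible and Lemma 1 applies with $\kappa=\gamma_0(\omega+\frac1{3\Lambda})$.

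Next, apply Lemma 2 to $V=U$ with $r=J^*/233$. The inequality $J(\bar w)\ge J^*>232r$ always holds. Hence $J^*\le233\min_wJ_U(w)$ with probability at least $1-\delta$.

Suppose that both events hold. If $D>1$, then $\varepsilon\le D$. Otherwise, the vector $w$ of Lemma 1 satisfies $1-\|w\|_1\le P_U\psi_w\le\frac12$, so $1+\|w\|_1^2\le5\|w\|_1^2$. Using $\beta\le2\gamma_0^2$ and $\|w\|_1\le D/(2\kappa)$, we obtain

$$J_U(w)\le\frac D2+\frac{10\gamma_0^2D^2}{4\kappa^2}\le23D_\omega .$$

Therefore $\varepsilon\le J^*\le CD_\omega$. ∎

**Proof of Lemma 4.** By Jensen's inequality, appending a term with an independent sign cannot lower the expected supremum. Hence $G$ is nonnegative and nondecreasing. Each term is at most $B$, so $\rho\le B$.

A sum of $j+1$ terms equals $1/j$ times the total of its $j+1$ leave-one-out sums. Hence $G(j+1)\le\frac{j+1}jG(j)$, and $\rho$ is nonincreasing on the positive integers. It is constant on $(0,1]$. Between consecutive integers it has the form $a+a'/t$, which is monotone. It is therefore nonincreasing everywhere.

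For the last claim, repeat each of $j$ triples $K$ times. The coefficient of triple $i$ becomes a sum $N_i$ of $K$ signs, which is distributed as $\sigma_i|N_i|$ with $\sigma_i$ an independent sign. Jensen's inequality over the $|N_i|$ gives $G(Kj)\ge\mathbb E|N_1|\,G(j)$. By Hölder's inequality, $\mathbb E|N_1|\ge(\mathbb EN_1^2)^{3/2}/(\mathbb EN_1^4)^{1/2}\ge\sqrt{K/3}$. ∎

**Proof of Lemma 5.** By concavity of the square root, it suffices to bound $G$ at integers $j$.

A binary function class of VC dimension $d$ has Rademacher average at most $C\sqrt{d/j}$ on any $j$ points (Vershynin, 2018, §8.3). This gives part 1.

For the Brier loss, $\ell_h(x,c)-\ell_h(x,c')=2(h(x)_{c'}-h(x)_c)$. This lies in $[-2,2]$ and is linear in the combination weights, so the supremum is attained at one of the $n$ sources. The sub-Gaussian maximal inequality gives $G(j)\le2\sqrt{2j\ln n}$.

For logistic regression, the difference is $(\theta_{c'}-\theta_c)\cdot x$. Let $j_c$ count the triples that involve class $c$, so that $\sum_cj_c\le2j$. Maximizing over each $\theta_c$ and applying Jensen's inequality gives $G(j)\le B_WB_X\sum_c\sqrt{j_c}\le B_WB_X\sqrt{2kj}$.

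In the last two cases the loss is convex and $\Delta_h$ is linear in the parameters, so $\tilde R$ is convex. ∎

**Proof of Lemma 6.** Let $N$ count the mistakes of $g$ on $V$. Only these examples contribute to a Rademacher sum of $\Delta_h$. Lemma 4 with $t=\varepsilon m_L$ gives

$$\mathfrak r:=\mathbb E\sup_h\frac1T\sum_{z\in V}\sigma_z\Delta_h(z)\le\frac{\mathbb EG(N)}T\le\Big(\frac tT+\eta_g\Big)\rho(t)\le(3\varepsilon+\eta_g)\rho(\varepsilon m_L).$$

Symmetrization gives $\mathbb EZ\le2\mathfrak r$.

We use Talagrand's inequality in the following form (Bartlett et al., 2005, Theorem 2.1 with $\alpha=1$). For functions with values in $[-B,B]$, variance at most $v$, and expected Rademacher average $\mathfrak r$, each one-sided uniform deviation satisfies, with probability at least $1-\delta$,

$$Z\le4\mathfrak r+\sqrt{\frac{2v\ln(1/\delta)}T}+\frac{8B\ln(1/\delta)}{3T}.$$

Here we may take $v=B^2\eta_g$. If $\ln(1/\delta)\le m_L$, then $\ln(1/\delta)/m_L\le\min\{1,\beta\}\le\varepsilon$, and each of the three terms is at most $C\,\Gamma(\varepsilon)$. Otherwise $\varepsilon=1$ and $Z\le2B\le2\Gamma(1)$. ∎

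**Proof of Theorem 7.** Let $h_U$ minimize $\hat R(h;Y^*)$, and let $f^*=\min_h\max_{Y\in\mathbb Y}\hat R(h;Y)$. We work on the events of Lemma 3, so $Y^*\in\mathbb Y$. Then $\hat R(h_U;Y^*)\le\hat R(h_{\rm adv};Y^*)\le f^*$, which shows that $h_U\in\mathcal H_0$.

The losses lie in $[0,B]$, so the empirical risks of one classifier under two feasible labelings differ by at most $BD/2$. Since $\hat h\in\mathcal H_0$,

$$\hat R(\hat h;Y^*)\le f^*+\tfrac12BD\le\max_{Y\in\mathbb Y}\hat R(h_U;Y)+\tfrac12BD\le\hat R(h_U;Y^*)+BD.\tag{6}$$

For every $h$, we have $\tilde R(h)-\hat R(h;Y^*)=(P_{S_2}-P_U)\Delta_h$. As $\tilde R(\hat h)\le\tilde R(h_U)$, both versions of the algorithm satisfy

$$\hat R(\hat h;Y^*)-\hat R(h_U;Y^*)\le\sum_{V\in\{S_2,U\}}\Big(\sup_h(P_V-P)\Delta_h+\sup_h(P-P_V)\Delta_h\Big).\tag{7}$$

The vote $g$ depends only on $S_1$, which is independent of $S_2$ and $U$. We apply Lemma 6 four times, conditionally on $S_1$. Outside a further event of probability $4\delta$, the right side of (7) is at most $C\,\Gamma(\varepsilon)$. By Lemma 3, it is then also at most $C\,\Gamma(D_\omega)$.

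With probability at least $1-\delta$, every $h$ satisfies

$$R(h)\le\hat R(h;Y^*)+2\hat{\mathfrak R}_m(Y^*)+3B\sqrt{\ln(2/\delta)/(2m)}$$

(Mohri et al., 2018, Theorem 3.3). By Hoeffding's inequality, with probability at least $1-\delta$,

$$\hat R(h_U;Y^*)\le\hat R(h^*;Y^*)\le R(h^*)+B\sqrt{\ln(1/\delta)/(2m)}.$$

Combining these with (6) and (7) proves the bounds in probability. The failure probabilities sum to $(2+3+4+2)\delta=11\delta$.

For the unrestricted algorithm, (7) holds for every sample. By Lemmas 3 and 6, its right side has expectation at most $8(3+81)\varepsilon\rho(\varepsilon m_L)$. Also, $\mathbb E\sup_h(R(h)-\hat R(h;Y^*))\le2\,\mathbb E\hat{\mathfrak R}_m(Y^*)$ and $\mathbb E\hat R(h_U;Y^*)\le R(h^*)$. This proves (3). ∎

**Proof of Theorem 8.** Let $Y',Y''\in\mathbb Y$ attain the diameter. Draw $j$ uniformly from $[m]$, and draw $(y',y'')$ from a maximal coupling of $Y'_j$ and $Y''_j$. Then $\Pr(y'\ne y'')=D/2$. Independently, draw $i\in[d]$ and $s\in\{\pm1\}$ uniformly. The item is $x_j$ with tag $(j,y',y'',i,s)$.

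For $\sigma\in\{\pm1\}^d$, let $h_\sigma$ predict $y'$ if $\sigma_is=1$ and $y''$ otherwise. Under $P_{\sigma,\mu}$, the label is the prediction of $h_\sigma$ with probability $(1+\mu)/2$, and that of $h_{-\sigma}$ otherwise. Averaging over $s$ shows that the label has distribution $(Y'_j+Y''_j)/2$ given $j$. This labeling is feasible by convexity, and it does not depend on $\sigma$. The excess risk of $h_{\sigma'}$ under $P_{\sigma,\mu}$ is

$$\frac{D\mu}{2d}\,\big|\{i:\sigma'_i\ne\sigma_i\}\big|.$$

Let $\sigma$ be uniform. In part 2, the learner's input is independent of $\sigma$, so it gets half of the coordinates wrong in expectation. Taking $\mu=1$ gives $D/4$.

For part 1, take $\mu=\frac12\min\{1,\sqrt{d/(Dm_L)}\}$. If $\sigma$ and $\sigma'$ differ in one coordinate, the Kullback–Leibler divergence between the laws of the data is

$$m_L\frac D{2d}\,\mu\ln\frac{1+\mu}{1-\mu}\le\frac{2m_LD\mu^2}d\le\frac12 .$$

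By Pinsker's inequality, their total variation distance is at most $1/2$. Each coordinate is therefore wrong with probability at least $1/4$. The average excess risk is at least $D\mu/8$, as claimed. ∎

**Proof of Theorem 9.** *Upper bound.* Run the unrestricted algorithm with $\delta=1/2$. Then $\varepsilon\le4\bar\varepsilon$. By symmetry of the loss, $\ell_h(x,y)$ equals $\frac1k\sum_c(\ell_h(x,y)-\ell_h(x,c))$ plus a term that does not depend on $h$. Hence $\hat{\mathfrak R}_m(Y^*)\le\rho(m)$. The bound follows from (3) and Lemma 4.

*Step 1: a family of distributions.* Fix an integer $M\ge1$ and $0<\alpha\le1/k$. Choose triples $(x_i,c_i,c'_i)_{i\le M}$ such that the differences $d_i(h)=\ell_h(x_i,c_i)-\ell_h(x_i,c'_i)$ satisfy

$$\mathbb E_\sigma\sup_h\sum_i\sigma_id_i(h)\ge\tfrac34G(M).$$

For $\sigma\in\{\pm1\}^M$, define $P_\sigma$ as follows. Draw $i$ uniformly from $[M]$ and take the item $x_i$.

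- With probability $\alpha$, the example is *hard*. Its tag is $(i,*)$, and its label is $c'_i$ if $\sigma_i=1$ and $c_i$ otherwise.
- For each $c\in[k]$, with probability $\frac1k-\frac\alpha2(\mathbf 1[c=c_i]+\mathbf 1[c=c'_i])$, the example is *easy*. Its tag is $(i,c)$ and its label is $c$.

These probabilities are nonnegative and sum to one. All sources will be correct on easy examples. By symmetry of the loss, the risk under $P_\sigma$ is

$$R_\sigma(h)=\text{const}-\frac\alpha{2M}\sum_i\sigma_id_i(h).\tag{8}$$

*Step 2: the cost of unseen signs.* Let $\sigma$ be uniform. Suppose that the data depend on $\sigma$ only through its coordinates in a random set $I$, that $I$ is independent of $\sigma$, and that $\mathbb E|I|\le M/96$. Given the data, the signs outside $I$ are still uniform. Hence any learner satisfies

$$\mathbb E\sum_i\sigma_id_i(\hat h)=\mathbb E\sum_{i\in I}\sigma_id_i(\hat h)\le\mathbb EG(|I|).$$

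The right side is at most $G(M)/2$, by Lemma 4. Indeed, if $M<48$, then $\mathbb EG(|I|)\le\mathbb E|I|\,G(1)\le G(M)/2$. Otherwise, let $j=\lfloor M/48\rfloor\ge M/96$. Then

$$\mathbb EG(|I|)\le2G(j)\le\tfrac12G(48j)\le\tfrac12G(M).$$

By (8), the average excess risk is at least

$$\frac\alpha{2M}\Big(\frac34-\frac12\Big)G(M)=\frac\alpha8\,\rho(M).\tag{9}$$

*Step 3: a family of voters.* We claim that there are an integer $M_0\ge c_0W^2\ln(2n)$ and vectors $v^1,\dots,v^n\in\{\pm1\}^{M_0}$ with the following property. For every $\sigma\in\{\pm1\}^{M_0}$, some convex combination $v$ of these vectors has $\sigma_iv_i\ge1/W$ for all $i$.

Let $W_0$ be a sufficiently large universal constant. If $W\le W_0$, take $M_0=\lfloor\log_2n\rfloor$ and all sign vectors, with repetitions if needed. Otherwise $n\ge W_0^4$. In this case let $b=\lfloor W^2/4\rfloor$, $q=\lfloor(\ln n)/10\rfloor$, and $M_0=bq$. Divide the coordinates into $q$ blocks of size $b$.

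Fix $a\in\mathbb R^{M_0}$ with $\|a\|_1=1$, and let $v$ be a uniform sign vector. On each block $Q$, symmetry and the Paley–Zygmund inequality show that, with probability at least $3/32$,

$$a_Q\cdot v_Q\ge\tfrac12\|a_Q\|_2\ge\|a_Q\|_1/W .$$

The blocks are independent, so the halfspace $\{v:a\cdot v\ge1/W\}$ contains a fraction at least $(3/32)^q>n^{-1/4}$ of the cube.

By the theorem of Haussler & Welzl (1987), for a finite set system of VC dimension $\nu$, some $O((\nu/\theta)\ln(\nu/\theta))$ points meet every set that contains more than a $\theta$ fraction of the ground set. Halfspaces have $\nu\le M_0+1=O(\sqrt n\ln n)$. Thus $O(n^{3/4}\ln^2n)$ sign vectors meet all the halfspaces above, and this number is at most $n$ for large $W_0$. Take $a_i=\sigma_i\pi_i$ for an arbitrary distribution $\pi$ on the coordinates. The minimax theorem then gives the claim.

*Step 4: the labeled-sample term.* Let $t=\bar\varepsilon m_L\ge1$. In both cases below, we take $\alpha=\min\{1/k,M/(96m_L)\}$ and let $I$ index the hard examples in $S$. The marginal of $P_\sigma$ does not depend on $\sigma$, so Step 2 applies.

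Suppose first that $\eta\ge\bar\varepsilon/2$. Take $M=\lfloor t\rfloor$, and let all sources predict $c_i$ on tag $(i,*)$. The vector $w=-e_1$ has $P_\sigma\psi_w\le2\alpha\le\eta$.

Otherwise $W^2\ln(2n)\ge t/2$. Take $M=\min\{\lfloor t\rfloor,M_0\}$. On tag $(i,*)$, let source $l$ predict $c'_i$ if $v^l_i=1$ and $c_i$ otherwise. Extend $\sigma$ arbitrarily to $M_0$ coordinates, and let $w$ be $-W$ times the weight vector of the convex combination in Step 3. On every example, the true label then outscores every other label by at least one. Hence $\psi_w=0$ and $\|w\|_1=W$.

In both cases every $P_\sigma$ is admissible, and $c_0t\le M\le t$. Since $\rho(M)\ge\rho(t)$, inequality (9) gives $\mathfrak M\ge c_0\min\{\bar\varepsilon,1/k\}\rho(\bar\varepsilon m_L)$.

*Step 5: the unlabeled-sample term.* Take $M=m$ and $\alpha=\min\{1/k,1/192\}$. Append the label to the tag of each hard example, and let all sources output it, so that $\psi_{-e_1}=0$. Let $I$ index the hard examples in both samples. Then $\mathbb E|I|\le2m\alpha\le M/96$, and (9) gives $\mathfrak M\ge c_0\rho(m)/k$. Averaging this with Step 4 proves the lower bound on $\mathfrak M$.

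*Step 6: the diameter.* Use the first construction of Step 4 with one source and $t=\bar Dm_L$, which is at least $1$ because $\bar D\ge16\gamma$. Inequality (9) gives the stated excess risk.

The source has error rate at most $\alpha\le\bar D/96$. By Hoeffding's inequality, $P_S\phi\le\alpha+\gamma$ with probability at least $1-\delta$. Every feasible labeling is then within average $\ell_1$ distance $2(\alpha+2\gamma)$ of the labeling given by the source. Hence $D\le4\alpha+8\gamma\le\bar D$. ∎
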